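# How Broad Must Attention Be? A Depth–Sparsity–Noise Law for Top-$k$ Attention Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a diffusion transformer (DiT) denoise at high noise while attending to few patches, if it chooses them from the input? We study stacks of $L$ layers on $N$ tokens in which each token keeps at most $k$ tokens per layer, ranked by arbitrary query–key scores. Token width, numerical precision and tokenwise predictors are unrestricted. Under Gaussian noise of level $\sigma$, we prove that an output token has Fisher information at most $k^L(CL\log N)^{6L+3}/\sigma^2$ in any direction that moves each patch by at most one unit. Fixed contexts already attain $k^L/\sigma^2$. For every prior with bounded patches, explaining a constant fraction of a patch's variance therefore requires $k\geq\sigma^{2/L}$, up to a fixed power of $L\log N$. We prove matching bounds with the same exponent for near-critical Gaussian Markov random fields on the two-dimensional torus. The proof uses the nonpositive curvature of the positive definite cone. It also gives the optimal power of $k$ in the level-one Fourier bound for $\mathsf{GC}^0(k)$ circuits. The denoising bounds are asymptotic and concern one evaluation of the network.

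## 1 Introduction

Trained denoisers use more context as the noise grows. This has been observed in their input sensitivities (Niedoba et al., 2025; Kamb and Ganguli, 2025) and in the attention maps of DiTs (Kang et al., 2026; Rajabi et al., 2026). It also matters for computation, because sparse attention is less effective in the early, noisy sampling steps (Hu et al., 2026).

Kang et al. (2026) interpret DiTs as *input-adaptive local denoisers*: attention aggregates a context that depends on the noisy image, and an MLP predicts from the aggregate. For Gaussian Markov random field (GMRF) priors, they certify a sufficient context radius that is nondecreasing over a bounded noise range. This does not show that broad context is necessary, and it does not cover adaptive contexts or a stack of layers.

Adaptivity could change the answer. A fixed context needs about $\sigma^2$ patches to average out noise of level $\sigma$. An adaptive rule examines every patch before it selects a few, so the selection itself carries information. For a flat image, the single patch with the median intensity is enough (Sec. 5). In a deep stack, each selection can also steer all later ones. Our question is: *how much averaging can input-adaptive attention replace?*

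For top-$k$ attention, the answer is a polylogarithmic factor per layer. Appendix A discusses earlier work.

**(1) An information bound for the whole stack.** If layer $\ell$ keeps at most $k_\ell$ tokens per query, an output token has the Fisher information of at most $k_1\cdots k_L$ patches, up to a polylogarithmic factor per layer (Thm. 1). Existing switching and polynomial arguments lose a factor of about $k$ per layer in $\sigma$. We obtain the optimal factor $\sqrt{k}$.

**(2) A sharp law for context broadening.** For every prior with bounded patches, explaining a constant fraction of the variance requires $k_1\cdots k_L\gtrsim\sigma^2$, up to the same factor (Cor. 2). For near-critical GMRFs on the two-dimensional torus, the budget per layer needed for a small constant excess risk is $\sigma^{2/L}$, up to logarithms (Thm. 3).

**(3) Consequences for dense attention and for circuits.** A softmax stack with bounded values that denoises such a prior robustly must have broad rows, and its error tolerance must shrink with noise (Cor. 4). The method also determines the power of $k$ in the level-one Fourier weight of circuits that mix unbounded AND/OR gates with arbitrary gates of fan-in $k$ (Cor. 5).

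## 2 Background and Problem Setup

Let $X=(X_1,\dots,X_M)$ be a clean image with patches $X_m\in\mathbb R^{d_p}$. Fix $\sigma>0$ and observe $Y=X+\sigma\varepsilon$, where $\varepsilon$ is an independent standard Gaussian vector. Write $\|v\|_\infty:=\max_l\|v_l\|_2$ and $\operatorname{Var}(X_m):=\mathbb E\|X_m-\mathbb EX_m\|_2^2$. The *risk* of a prediction $D_m$ is $\mathbb E\|X_m-D_m\|_2^2$. Throughout, $C$ is an absolute constant that may change between occurrences.

> **Definition 1 (Sparse aggregator–predictor stack).** A stack has $N\geq\max(M,3)$ tokens, depth $L\geq1$ and integer *budgets* $k_1,\dots,k_L\geq1$. Initially, $h_{0,l}$ is a function of $Y_l$ for $l\leq M$ and is constant for $l>M$. Layer $\ell$ updates token $m$ in two steps.
>
> *Aggregation.* The token has several heads, whose positive integer budgets sum to at most $k_\ell$. A head with budget $\kappa$ ranks all $l\in[N]$ by a score $s(l,h_{\ell-1,m},h_{\ell-1,l})$, breaking ties by index. It returns the $\kappa$ best pairs $(l,h_{\ell-1,l})$.
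>
> *Prediction.* The new token $h_{\ell,m}$ is a function of $h_{\ell-1,m}$ and the returned lists.
>
> Tokens take values in arbitrary standard Borel spaces. Scores and predictors are arbitrary measurable functions. They may depend on the layer, position, head, noise level, prior and an independent random seed.

The definition includes a DiT whose softmax rows are masked to their largest entries and then renormalized. Embeddings, AdaLN, residual connections and MLPs are absorbed into the scores and predictors. Scores that depend only on position give convolutions and windowed attention.

For a fixed clean image $x$, the Fisher information of the output token in direction $v$ is
$$
\mathcal I_x(v):=\sigma^{-2}\,\mathbb E\Big[\big(\mathbb E[\langle v,\varepsilon\rangle\mid h_{L,m}]\big)^2\Big],\qquad Y=x+\sigma\varepsilon .
$$
If the output depends on a fixed set of $K$ patches, then $\mathcal I_x(v)\leq K\|v\|_\infty^2/\sigma^2$. An adaptive stack can depend on all $M$ patches after one layer with budget one.

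## 3 Adaptive context adds little information

Set
$$
\Lambda:=(C_0L\log N)^{6L+3},
$$
where $C_0$ is a sufficiently large absolute constant.

> **Theorem 1 (Information bound).** For every stack in Def. 1, every token $m$, every $\sigma>0$ and all $x,v\in\mathbb R^{Md_p}$,
> $$
> \mathcal I_x(v)\leq\Lambda\,k_1\cdots k_L\,\frac{\|v\|_\infty^2}{\sigma^2}.
> $$

The bound does not involve the patch dimension, the token width or any weight norm. When $k_1\cdots k_L\leq M$ and $v$ is constant across patches, a fixed tree of averages attains it with $\Lambda$ replaced by $1$.

The difficulty is that Fisher information is not subadditive over dependent statistics. Two tokens can each be uninformative and still reveal the signal together. Tokens in a deep stack are dependent, so their information cannot be added layer by layer.

We instead assign each token a *cost*. After reducing the noise to random signs, we fix a positive definite kernel $P$ on the sign vectors. A token partitions these vectors, and its cost is essentially the distance from $P$ to the kernels that are block diagonal for this partition. The proof (Appendices C.1–C.5) rests on three properties:

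- The squared cost controls the Fisher information (Lemma 7).
- Combining $k$ tokens multiplies the cost by $\sqrt k$, up to a logarithm, whatever their dependence (Lemma 8).
- Selecting the best of $N$ tokens multiplies the cost by a polylogarithmic factor (Lemma 9).

## 4 Context must broaden with noise

### 4.1 A lower bound for arbitrary priors

> **Corollary 2 (Depth–sparsity–noise law).** Let $X$ have finite second moments, and let $X'$ be an independent copy. Every prediction $D_m$ computed from $h_{L,m}$ satisfies
> $$
> \operatorname{Var}(X_m)-\mathbb E\|X_m-D_m\|_2^2\leq\frac{\Lambda k_1\cdots k_L}{\sigma^2}\,\mathbb E\big[\|X_m-\mathbb EX_m\|_2^2\,\|X-X'\|_\infty^2\big].\tag{1}
> $$
> In particular, suppose that each patch lies in a set of diameter at most $R$ and that $\operatorname{Var}(X_m)>0$. If $D_m$ has risk at most $(1-\theta)\operatorname{Var}(X_m)$, then
> $$
> k_1\cdots k_L\geq\frac{\theta\sigma^2}{\Lambda R^2}.
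> $$

No Markov, Gaussian or stationarity assumption is used. Once $\sigma^2$ is much larger than $\Lambda R^2k_1\cdots k_L$, the stack does little better than the prior mean, even when the Bayes denoiser is almost exact.

### 4.2 The law is sharp for Gaussian MRFs

Let $\mathcal L$ be the graph Laplacian of the $s\times s$ torus, with $s\geq3$, $M=s^2$ and $d_p=1$. We take $X\sim\mathcal N(0,(qI+\mathcal L)^{-1})$. For small $q$, this prior has the inverse-square spectrum commonly used to model natural images.

> **Theorem 3 (Optimal budget for the lattice GMRF).** Assume $1\leq\sigma^2\leq1/q\leq M$. Let $k^\ast$ be the least $k$ such that some stack with $M$ tokens, depth $L$ and all budgets equal to $k$ comes within $10^{-3}$ of the Bayes risk at patch $m$. Then
> $$
> \frac{\sigma^{2/L}}{(CL\log M)^{12}}\leq k^\ast\leq C(\sigma\log M)^{2/L}.
> $$

The upper bound gathers a fixed window of the radius certified by Kang et al. (2026). For this prior, their certificate is therefore optimal up to logarithms even against input-adaptive stacks.

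### 4.3 Dense softmax attention

With exact arithmetic, an arbitrarily small softmax tail can transmit a global average. A statement about dense attention must therefore involve a tolerance.

A *dense stack* has $\tilde H$ heads per token and layer. Each head returns the softmax average, under scores as in Def. 1, of value vectors of Euclidean norm at most $1$, one computed from each token. The predictors remain arbitrary. We call the stack *$(\theta,\delta)$-robust* at $m$ if its risk stays at most $(1-\theta)\operatorname{Var}(X_m)$ whenever each head output is perturbed by at most $\delta$ in norm. The perturbations may depend on the input and on an independent seed.

> **Corollary 4 (Robust softmax attention is broad).** Suppose that each patch lies in a set of diameter at most $R$, that $\operatorname{Var}(X_m)>0$, and that a dense stack is $(\theta,\delta)$-robust at $m$ with $\theta>0$. Let the integer $k\geq1$ satisfy $\Lambda(\tilde Hk)^LR^2\leq\theta\sigma^2/2$, and put $p_0=\theta\operatorname{Var}(X_m)/(2R^2)$.
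>
> (i) Run the stack with every row masked to its top $k$ entries and renormalized. With probability at least $p_0$, some row discards mass greater than $\delta/2$.
>
> (ii) The tolerance satisfies $\delta\leq\big(1+\sqrt{2\log(N\tilde HL/p_0)}\big)/\sqrt k$.

Part (i) bounds a row-wise version of the attention count measured by Kang et al. (2026). Part (ii) forces the tolerance to shrink like $\sigma^{-1/L}$, up to logarithms, when the other parameters are fixed.

### 4.4 A consequence for Boolean circuits

A $\mathsf{GC}^0(k)$ circuit (Kumar, 2023) has gates of unbounded fan-in. Each gate is constant on inputs with at least $k$ ones, or on inputs with at least $k$ zeros, and is arbitrary elsewhere.

> **Corollary 5 (Level-one Fourier weight).** Let $f:\{\pm1\}^n\to\{\pm1\}$ be computed by such a circuit of depth $L$, with at most $N\geq3$ inputs and gates in total. Then, for uniform $\omega$,
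> $$
> \sum_{j=1}^n\big|\mathbb E[f(\omega)\omega_j]\big|\leq(CL\log N)^{3L+1}k^{L/2}.
> $$
> The power of $k$ is optimal. If $f$ agrees with majority on $99\%$ of inputs, then $k\geq n^{1/L}/(CL\log N)^{8}$.

## 5 Examples

Three examples show what adaptivity can achieve. In each, $d_p=1$, $\sigma\geq2$ and $\xi$ is a uniform sign.

**Unrestricted selection can replace averaging.** Let every patch equal $\xi$, with $M$ odd. Each $Y_l$ has sign $\xi$ with probability at least $1/2+1/(5\sigma)$. By Hoeffding's inequality, the median patch has the wrong sign with probability at most $\exp(-2M/(25\sigma^2))$. One selected patch thus suffices up to $\sigma$ of order $\sqrt M$. Theorem 1 depends on the fact that attention selects through pairwise scores.

**A logarithmic gain per layer is real.** Fix $L\geq2$. AND/OR formulas of depth $L$ and size $\exp(O_L(\beta^{-1/(L-1)}))$ distinguish independent bits of mean $(1+\beta)/2$ from bits of mean $(1-\beta)/2$ with error at most $0.1$ (O'Donnell and Wimmer, 2007; Amano, 2009; see Limaye et al., 2019). Each gate is a head with budget one. Applied to the signs of $Y_l$ for the flat image, these formulas achieve risk at most $0.4$ at $\sigma$ of order $(\log N)^{L-1}$. Hence $\Lambda$ cannot be of smaller order than $(\log N)^{2L-2}$.

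**Attention can replace search.** Take a target patch equal to $\xi$, together with $J\geq2$ blocks of $b=\lceil8\sigma^2\log(32J)\rceil$ patches. One uniformly chosen block equals $\xi$, and the others are zero. A stack with budgets $(b,1)$ averages each block and returns the sign of the average of largest modulus. With probability at least $15/16$, every block average is within $1/2$ of its clean value, so the risk is at most $1/4$.

By Pinsker's inequality and the Gaussian channel bound, a fixed context $B$ explains variance at most
$$
2I(\xi;Y_B)\leq\mathbb E\|X_B\|_2^2/\sigma^2\leq(1+|B|/J)/\sigma^2 .
$$
Risk $1/2$ therefore needs $|B|\geq J\sigma^2/4$. Adaptivity reduces the search factor $J$ to $\log J$. By Cor. 2, the averaging factor $\sigma^2$ remains.

## 6 Conclusion and limitations

We determined, up to a polylogarithmic factor per layer, how much Fisher information a top-$k$ attention stack can bring to one token under Gaussian noise. For bounded priors, a stack that continues to explain a constant fraction of the variance must increase the product of its budgets in proportion to $\sigma^2$, up to that factor. Wider tokens and stronger predictors cannot substitute for this growth.

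The factor $\Lambda$ is large. The bounds are informative when, for example, $L$ is fixed and $\sigma$ is a power of $N$. They give no numerical constraint for ten layers and 256 tokens, and we have not determined the optimal power of the logarithm. Each budget is a maximum over tokens, so one global pooling token makes its layer dense. Rules that use the unmasked softmax denominator, such as top-$p$ selection, fall outside Def. 1. Finally, we bound the risk of one denoiser evaluation and make no claim about the samples produced by many evaluations.

## Appendix A. Related Literature

**Local denoising.** Niedoba et al. (2025) and Kamb and Ganguli (2025) model trained networks by patchwise retrieval with noise-dependent windows. Hunt et al. (2026) relate the window size to memorization. Exponential locality is proved for smooth, strongly log-concave graphical models by Gottwald et al. (2025) and for GMRFs by Kang et al. (2026). Hu et al. (2025) connect locality to conditional mutual information. These guarantees concern contexts fixed in advance. The input-adaptive view that we formalize is due to Kang et al. (2026).

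**Hard and sparse attention.** Hahn (2020) proved limitations of hard attention through input restrictions, and Hao et al. (2022) placed unique hard attention in $\mathsf{AC}^0$. For constant budgets, a polylogarithmic limit on $\sigma$ is thus to be expected from lower bounds for the coin problem (Shaltiel and Viola, 2010; Cohen et al., 2014). Ding (2026) proves a top-$k$ switching lemma and derives average-case lower bounds for multilayer sparse attention. The new content of Thm. 1 is its optimal dependence on growing budgets.

**Circuits with arbitrary local gates.** Kumar (2023) shows that the Fourier spectrum of depth-$L$ $\mathsf{GC}^0(k)$ circuits of size $N$ concentrates below degree about $k(k+\log N)^{L-1}$. Grewal and Kumar (2024) approximate these circuits by polynomials of degree about $k^L$. They obtain exponential lower bounds for majority when $k=O(n^{1/(2L)})$, and they also allow modular gates, which we do not. Neither degree bound can be improved substantially, since such circuits compute parity on $k^L$ bits. Our cost assigns that parity the value $k^{L/2}$, up to logarithms.

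**Sources of the method.** The low-rank error terms and the pivot argument are analytic counterparts of the approximation and dimension counting of Razborov (1987) and Smolensky (1987). The polynomial for OR is due to Beigel et al. (1991) and Tarui (1993). The centering in Lemma 6 is a case of the decomposition of Mostow (1955). Lemma 8 is modeled on the cube inequality of Enflo (1969), which is known to hold in nonpositive curvature. Its tail estimate uses the trace method of Ahlswede and Winter (2002).

## Appendix B. Proofs

### B.1 Notation

Let $\Omega=\{\pm1\}^n$ carry the uniform measure. Matrices are real and indexed by $\Omega$, and $\tau:=2^{-n}\operatorname{tr}$. We identify a real function on $\Omega$ with the corresponding diagonal matrix.

A *statistic* is any map $T$ on $\Omega$. A *sign function of $T$* is a $\pm1$-valued function $\varphi\circ T$. A matrix is *$T$-block-diagonal* if its $(\omega,\omega')$ entry vanishes whenever $T(\omega)\neq T(\omega')$. Let $\mathcal E_T$ be the map that sets those entries to zero. Then $\mathcal E_TA$ is the average of $gAg$ over all sign functions $g$ of $T$, so $\mathcal E_T$ contracts every unitarily invariant norm. These maps commute, and $\mathcal E_{(T_1,\dots,T_t)}=\mathcal E_{T_1}\cdots\mathcal E_{T_t}$.

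For symmetric $H$ and $u\in(0,1]$, let $s_H(u)$ be the $\lceil u2^n\rceil$-th largest singular value. For $\alpha\in(0,1]$, define
$$
\|H\|_{(\alpha)}:=\frac1\alpha\int_0^\alpha s_H(u)\,du .
$$
This is a nonnegative combination of Ky Fan norms, hence a unitarily invariant norm. It is nonincreasing in $\alpha$ and equals $\|H\|_{\rm op}$ at $\alpha=2^{-n}$. At most $\alpha2^n$ singular values exceed it. Moreover,
$$
\|H\|_{(\alpha)}=\min\big\{\|B\|_{\rm op}+\alpha^{-1}\tau|Z| : H=B+Z,\ B,Z\text{ symmetric}\big\}.\tag{2}
$$
The triangle inequality gives one direction. Clipping the eigenvalues of $H$ at $\pm s_H(\alpha)$ gives the other.

### B.2 Background facts

**Nonpositive curvature** (Bhatia, 2003). For positive definite $A,B$, put $d_\alpha(A,B):=\|\log(A^{-1/2}BA^{-1/2})\|_{(\alpha)}$. As for every unitarily invariant norm, this is a metric, it is invariant under $(A,B)\mapsto(GAG^\top,GBG^\top)$ for invertible $G$, and
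$$
\|\log A-\log B\|_{(\alpha)}\leq d_\alpha(A,B).\tag{3}
$$

**Golden–Thompson inequality** (Bhatia, 1997, Sec. IX.3). For symmetric $A,B$, we have $\tau(e^{A+B})\leq\tau(e^Ae^B)$.

**A polynomial for OR.** Let $V$ have at most $N$ elements, let $0<\eta<1$, and put $r=(\lceil\log_2N\rceil+1)\lceil8\log(1/\eta)\rceil$. There are random sets $S_1,\dots,S_r\subseteq V$ such that, for each $z\in\{0,1\}^V$,
$$
\prod_{i=1}^r\Big(1-\sum_{l\in S_i}z_l\Big)=\mathbf 1\{z=0\}\quad\text{with probability at least }1-\eta.\tag{4}
$$
To see this, draw $\lceil8\log(1/\eta)\rceil$ independent sets at each inclusion probability $p=2^{-j}$, for $1\leq j\leq\lceil\log_2N\rceil+1$. The identity always holds for $z=0$. If $z$ has weight $w\geq1$, one of these probabilities satisfies $1/4<wp\leq1/2$. A set drawn at that probability meets the support of $z$ exactly once with probability at least $wp(1-wp)\geq1/8$, and its factor then vanishes.

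## Appendix C. Main proofs

### C.1 The cost of a statistic

Define
$$
P:=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}^{\otimes n},\qquad
c_\alpha(T):=\max\{d_\alpha(P,gPg): g\text{ a sign function of }T\}.
$$
The cost is nonincreasing in $\alpha$, and it does not increase when $T$ is replaced by a function of $T$. Since $P$ has condition number $3^n$, we always have
$$
c_\alpha(T)\leq n\log3\leq2n.\tag{5}
$$
If $T$ depends on at most one coordinate, then $c_\alpha(T)\leq\log3$. Indeed, conjugation by $\pm\omega_j$ only exchanges the eigenvalues $3/2$ and $1/2$ in the $j$th factor.

> **Lemma 6 (Centering).** For every statistic $T$ there is a positive definite, $T$-block-diagonal $\Gamma$ such that $H:=\log(\Gamma^{-1/2}P\Gamma^{-1/2})$ has the following properties for every $\alpha$.
>
> (a) $\mathcal E_TH=0$.
>
> (b) $\|H-\mathcal E_{T'}H\|_{(\alpha)}\leq c_\alpha(T')$ whenever $T'$ is a function of $T$.
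>
> (c) $\|H\|_{(\alpha)}\leq c_\alpha(T)\leq2\|H\|_{(\alpha)}$.

*Proof.* Choose $\Gamma$ to minimize $\tau(H^2)$ among positive definite $T$-block-diagonal matrices. A minimizer exists, because a bound on $\tau(H^2)$ confines the eigenvalues of $\Gamma$ to a compact subset of $(0,\infty)$.

Let $F=\mathcal E_TH$ and consider the competitors $\Gamma^{1/2}e^{uF}\Gamma^{1/2}$. Their objective value is $\tau\big(\log^2(e^{-uF/2}e^He^{-uF/2})\big)$. Its derivative at $u=0$ is $-2\tau(FH)=-2\tau(F^2)$. This must vanish, which proves (a).

A sign function $g$ of $T'$ commutes with $\Gamma$, so $gHg=\log(\Gamma^{-1/2}gPg\,\Gamma^{-1/2})$. By (3) and congruence invariance,
$$
\|H-gHg\|_{(\alpha)}\leq d_\alpha(P,gPg)\leq c_\alpha(T').
$$
Averaging over $g$ proves (b).

The first inequality in (c) follows from (a) and (b). For the second, a sign function $g$ of $T$ satisfies $g\Gamma g=\Gamma$, so
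$$
d_\alpha(P,gPg)\leq d_\alpha(P,\Gamma)+d_\alpha(g\Gamma g,gPg)=2\|H\|_{(\alpha)}.\qquad\square
$$

### C.2 Cost controls information

> **Lemma 7 (Pivot inequality).** For every statistic $T$, every $a\in[-1,1]^n$ and every $\alpha\leq n^{-2}$,
> $$
> \big\|\mathbb E[\langle a,\omega\rangle\mid T]\big\|_{L^2(\Omega)}\leq7\big(c_\alpha(T)+2\big).
> $$

*Proof.* By convexity, we may assume $a\in\{\pm1\}^n$. Take $\Gamma$ and $H$ from Lemma 6. By Lemma 6(c) and (5), all singular values of $H$ are at most $2n$, and at most a fraction $\alpha$ of them exceed $c_\alpha(T)$. Hence
$$
\tau(H^2)^{1/2}\leq c_\alpha(T)+2.\tag{6}
$$

Fix an ordering of $\Omega$. For a positive definite $A$ with Cholesky factorization $A=GG^\top$ in that ordering, define the log-pivot function $\pi(A)(\omega):=2\log G_{\omega\omega}$. Along a smooth path,
$$
G^{-1}\dot AG^{-\top}=G^{-1}\dot G+(G^{-1}\dot G)^\top .
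$$
Since $G$ is triangular, the diagonal of this matrix is $\dot\pi$. Therefore $\|\dot\pi\|_{L^2(\Omega)}^2\leq\tau\big((A^{-1}\dot A)^2\big)$. On the path $A_u=\Gamma^{1/2}e^{uH}\Gamma^{1/2}$, $0\leq u\leq1$, the right side equals $\tau(H^2)$. Thus, for every ordering,
$$
\|\pi(P)-\pi(\Gamma)\|_{L^2(\Omega)}\leq\tau(H^2)^{1/2}.\tag{7}
$$

Let $\pi_+$ use the lexicographic order in which $a_j$ precedes $-a_j$ in coordinate $j$, and let $\pi_-$ use the reverse order. The Cholesky factor of a Kronecker product is the Kronecker product of the Cholesky factors. Each factor of $P$ has pivots $1$ and $3/4$, so
$$
\pi_\pm(P)(\omega)=\log(3/4)\cdot\#\{j:\omega_j\neq\pm a_j\},\qquad
\pi_+(P)-\pi_-(P)=\log(4/3)\,\langle a,\omega\rangle .
$$

The Cholesky factor of $\Gamma$ is assembled from those of its blocks. In either ordering, the log-pivots over a level set of $T$ therefore sum to the log-determinant of that block. It follows that $\mathbb E[\pi_+(\Gamma)-\pi_-(\Gamma)\mid T]=0$. Applying (7) to both orderings gives
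$$
\log(4/3)\,\big\|\mathbb E[\langle a,\omega\rangle\mid T]\big\|_{L^2(\Omega)}\leq2\,\tau(H^2)^{1/2}.
$$
Now use (6) and $2/\log(4/3)<7$. $\square$

### C.3 Combining statistics

> **Lemma 8 (Square-root composition).** Let $T=(T_1,\dots,T_t)$ for arbitrary statistics $T_i$, and let $\alpha\leq1/2$. Then
> $$
> \text{(a)}\ \ c_\alpha(T)\leq2\sum_{i}c_\alpha(T_i),\qquad
> \text{(b)}\ \ c_\alpha(T)\leq10\sqrt{t\log(2/\alpha)}\,\max_ic_{\alpha/t}(T_i).
> $$

*Proof.* Take $H$ from Lemma 6 for $T$. Write $\mathcal E_i=\mathcal E_{T_i}$ and $\Pi_i=\mathcal E_1\cdots\mathcal E_{i-1}(\mathrm{Id}-\mathcal E_i)$. The maps $\Pi_i$ sum to $\mathrm{Id}-\mathcal E_T$, so $H=\sum_i\Pi_iH$. Lemma 6(b) gives $\|\Pi_iH\|_{(\alpha)}\leq c_\alpha(T_i)$, and Lemma 6(c) then proves (a).

For (b), let $\Delta=\max_ic_{\alpha/t}(T_i)$. If $\Delta=0$, use (a). Otherwise, Lemma 6(b) and (2) give symmetric matrices with
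$$
H-\mathcal E_iH=B_i+Z_i,\qquad\|B_i\|_{\rm op}\leq\Delta,\qquad\tau|Z_i|\leq\alpha\Delta/t .
$$
Put $D_i=\Pi_iB_i$ and $D=\sum_iD_i$. Since $\Pi_i\mathcal E_i=0$, we have $H=D+\sum_i\Pi_iZ_i$. Each $\Pi_i$ increases a unitarily invariant norm by at most a factor of two. Hence $\|D_i\|_{\rm op}\leq2\Delta$ and
$$
\|H\|_{(\alpha)}\leq\|D\|_{(\alpha)}+2\Delta.\tag{8}
$$

The matrix $S_i=\sum_{j>i}D_j$ is $T_i$-block-diagonal, whereas $\mathcal E_iD_i=0$. Thus $\tau(D_ie^{uS_i})=0$ for all real $u$. Convexity of the exponential gives
$$
e^{uD_i}\preceq\cosh(2u\Delta)\,I+\frac{\sinh(2u\Delta)}{2\Delta}D_i .
$$
By the Golden–Thompson inequality,
$$
\tau(e^{u(D_i+S_i)})\leq\tau(e^{uD_i}e^{uS_i})\leq\cosh(2u\Delta)\,\tau(e^{uS_i}).
$$
Iterating over $i$ yields $\tau(e^{uD})\leq e^{2u^2t\Delta^2}$. For $u>0$, Jensen's inequality now gives
$$
\exp\big(u\|D\|_{(\alpha)}\big)\leq\alpha^{-1}\tau(e^{u|D|})\leq(2/\alpha)\,e^{2u^2t\Delta^2}.
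$$
Optimizing over $u$ shows that $\|D\|_{(\alpha)}\leq3\Delta\sqrt{t\log(2/\alpha)}$. Combine this with (8), the inequality $\log(2/\alpha)\geq1$, and Lemma 6(c). $\square$

### C.4 Selecting a token

> **Lemma 9 (Small errors and hard selection).** Let $N\geq\max(n,3)$.
>
> (a) If $T$ and $T'$ agree outside a fraction $\eta\leq1/N$ of $\Omega$, with $\eta>0$, then $c_{N\eta}(T')\leq2c_\eta(T)+8$.
>
> (b) Let $0<\eta\leq N^{-4}$ and $\Delta\geq\log N$, and let $h_1,\dots,h_N$ be statistics with $c_\eta(h_l)\leq\Delta$. Fix $m$, a score function and a nonempty $V\subseteq[N]$. Let $J$ be the best index in $V$ under the scores $s(l,h_m,h_l)$, with ties broken by index. Then
> $$
> c_{N^3\eta}\big((J,h_J)\big)\leq C\Delta\log N\log(1/\eta).
> $$

*Proof.* For a real function $f$ on $\Omega$, put $\tilde f=P^{-1/2}fP^{1/2}$. Call $f$ *$(\rho,\zeta)$-tame*, where $\rho\geq0$, if $\tilde f$ is the sum of a matrix of operator norm at most $e^\rho$ and a matrix of rank at most $\zeta2^n$. The map $f\mapsto\tilde f$ preserves sums and products. This gives three rules:

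- Under multiplication, both parameters add.
- A signed sum of $j$ functions that are $(\rho,\zeta)$-tame is $(\rho+\log j,j\zeta)$-tame.
- Changing $f$ on a fraction $\zeta'$ of $\Omega$ adds $\zeta'$ to the second parameter.

For a $\pm1$-valued $g$, we have $P^{-1/2}gPgP^{-1/2}=\tilde g\tilde g^\top$. Truncating the singular value decomposition of $\tilde g$ shows that
$$
g\text{ is }\big(d_\alpha(P,gPg),\alpha\big)\text{-tame}.\tag{9}
$$
Conversely, suppose that $g$ is $(\rho,\zeta)$-tame. At most a fraction $\zeta$ of the singular values of $\tilde g$ exceed $e^\rho$. Since $\tilde g^{-1}=\tilde g$, at most a fraction $\zeta$ lie below $e^{-\rho}$. All eigenvalues of $\log(\tilde g\tilde g^\top)$ have modulus at most $2n$, by (5). Hence (2) gives
$$
d_\alpha(P,gPg)\leq2\rho+4n\zeta/\alpha.\tag{10}
$$

For (a), any sign function of $T'$ agrees with a sign function of $T$ outside a fraction $\eta$. By (9), it is $(c_\eta(T),2\eta)$-tame. Apply (10) with $\alpha=N\eta$.

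For (b), let $z_{l'l}$ indicate that $l'$ is ranked above $l$. Then $2z_{l'l}-1$ is a sign function of $(h_m,h_l,h_{l'})$. By Lemma 8(a) and (9), it is $(6\Delta,\eta)$-tame. So is $z_{l'l}$, which is its average with the constant $1$.

Fix $l\in V$. By (4) and averaging over $\omega$, there are fixed sets $S_1,\dots,S_r\subseteq V\setminus\{l\}$ such that
$$
\mathbf 1\{J=l\}=\prod_{i=1}^r\Big(1-\sum_{l'\in S_i}z_{l'l}\Big)
$$
outside a fraction $\eta$ of $\Omega$. Each factor has at most $N$ terms, so it is $(7\Delta,N\eta)$-tame. Thus $\mathbf 1\{J=l\}$ is $(7r\Delta,(rN+1)\eta)$-tame.

Every sign function of $(J,h_J)$ has the form
$$
g=\sum_{l\in V}\mathbf 1\{J=l\}\,\varphi(l,h_l),
$$
where each $\varphi(l,h_l)$ is a sign function of $h_l$ and is therefore $(\Delta,\eta)$-tame. It follows that $g$ is $(9r\Delta,2rN^2\eta)$-tame. By (10), $d_{N^3\eta}(P,gPg)\leq18r\Delta+8r$. Finally, $\Delta\geq1$ and $r\leq C\log N\log(1/\eta)$. $\square$

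### C.5 Proof of Theorem 1

We first prove the bound for Boolean inputs.

> **Theorem 10 (Information bound on the cube).** Consider a deterministic stack with $N\geq\max(n,3)$ tokens, each of which initially depends on at most one coordinate of $\omega\in\Omega$. For every $m$ and every $a\in[-1,1]^n$,
> $$
> \mathbb E\Big[\big(\mathbb E[\langle a,\omega\rangle\mid h_{L,m}]\big)^2\Big]\leq(CL\log N)^{6L+2}\,k_1\cdots k_L .
> $$

*Proof.* The left side is at most $n$, so we may assume that $L\leq N$ and that every $k_\ell\leq N$. Put
$$
\lambda=L\log N,\qquad\eta_\ell=N^{-12(L-\ell)-2},\qquad\Delta_0=\log N,\qquad\Delta_\ell=C_1\lambda^3\sqrt{k_\ell}\,\Delta_{\ell-1},
$$
where $C_1$ is a large absolute constant. Note that $\log(1/\eta_\ell)\leq14\lambda$. We show by induction that $c_{\eta_\ell}(h_{\ell,m})\leq\Delta_\ell$ for every $m$. This holds for $\ell=0$ because $\log3\leq\log N$. For the inductive step, fix $m$ and write $\eta=\eta_{\ell-1}$.

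*Reduction to single winners.* Let $b=\lceil14\lambda\rceil$. For each head with budget $\kappa$, draw $4\kappa b$ independent subsets of $[N]$, including each index independently with probability $1/(2\kappa)$. The *winner* of a nonempty subset is its best pair $(l,h_{\ell-1,l})$ under that head's score.

For fixed $\omega$, each of the head's top $\kappa$ indices wins a given subset with probability at least
$$
\frac1{2\kappa}\Big(1-\frac1{2\kappa}\Big)^{\kappa-1}\geq\frac1{4\kappa}.
$$
It therefore wins no subset with probability at most $e^{-b}\leq\eta$. By a union bound and averaging over $\omega$, we can fix the subsets so that, outside a fraction $N\eta$ of $\Omega$, every pair returned by a head is among that head's winners.

Let $U$ be the tuple consisting of $h_{\ell-1,m}$ and all the winners. The scores of the winners can be computed from $U$, and sorting them recovers each head's list outside the exceptional set. Hence $h_{\ell,m}$ agrees with a function of $U$ outside a fraction $N\eta$. The number $t$ of entries of $U$ satisfies
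$$
t\leq5k_\ell b\leq75k_\ell\lambda\leq75N^3\leq N^8 .
$$

*Cost of the new token.* By Lemma 9(b) and the inductive hypothesis, every entry of $U$ has $c_{N^3\eta}\leq C\lambda^2\Delta_{\ell-1}$. Apply Lemma 8(b) with $\alpha=N^{11}\eta\leq1/2$, noting that $\alpha/t\geq N^3\eta$. This gives
$$
c_{N^{11}\eta}(U)\leq10\sqrt{75k_\ell\lambda\cdot14\lambda}\cdot C\lambda^2\Delta_{\ell-1}\leq C\lambda^3\sqrt{k_\ell}\,\Delta_{\ell-1}.
$$
Since $N\eta\leq N^{11}\eta$ and $N^{12}\eta=\eta_\ell$, Lemma 9(a) yields
$$
c_{\eta_\ell}(h_{\ell,m})\leq2c_{N^{11}\eta}(U)+8\leq\Delta_\ell .
$$

This completes the induction. Finally, $\eta_L=N^{-2}\leq n^{-2}$, so Lemma 7 bounds the left side of the theorem by $49(\Delta_L+2)^2$. $\square$

*Proof of Theorem 1.* Choose unit vectors $e_l$ with $v_l=\|v_l\|_2e_l$, and write
$$
\varepsilon_l=\omega_l\zeta_le_l+\varepsilon_l^\perp,\qquad\zeta_l=|\langle\varepsilon_l,e_l\rangle|,\qquad\varepsilon_l^\perp\perp e_l .
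$$
Let $\mathcal G$ be generated by all $\zeta_l$, all $\varepsilon_l^\perp$ and the seed. Given $\mathcal G$, the vector $\omega$ is uniform on $\{\pm1\}^M$, and the stack satisfies the hypotheses of Thm. 10. Also, $\langle v,\varepsilon\rangle=\sum_l\|v_l\|_2\zeta_l\omega_l$. By conditional Jensen's inequality and Thm. 10,
$$
\sigma^2\mathcal I_x(v)\leq\mathbb E\Big[\big(\mathbb E[\langle v,\varepsilon\rangle\mid h_{L,m},\mathcal G]\big)^2\Big]
\leq(CL\log N)^{6L+2}k_1\cdots k_L\,\|v\|_\infty^2\;\mathbb E\max_l\zeta_l^2 .
$$
The standard bound $\mathbb E\max_l\zeta_l^2\leq C\log N$ finishes the proof. $\square$

### C.6 Proof of Corollary 2

Write $h=h_{L,m}$ and $K=\Lambda k_1\cdots k_L$. Let $\nu_x$ be the law of $h$ given $X=x$. For $v=x'-x$, the density of $\nu_{x+uv}$ with respect to $\nu_x$ is
$$
p_u=\mathbb E_x\big[\exp\big(u\langle v,\varepsilon\rangle/\sigma-u^2\|v\|_2^2/(2\sigma^2)\big)\,\big|\,h\big].
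$$
It is almost surely positive and smooth in $u$, and $\int\dot p_u^2/p_u\,d\nu_x=\mathcal I_{x+uv}(v)$. Minkowski's inequality and Thm. 1 bound the Hellinger distance:
$$
\mathsf H(x,x'):=\|\sqrt{p_1}-1\|_{L^2(\nu_x)}\leq\frac12\int_0^1\sqrt{\mathcal I_{x+uv}(v)}\,du\leq\frac{\sqrt K\,\|x-x'\|_\infty}{2\sigma}.
$$

Put $f(h)=\mathbb E[X_m\mid h]-\mathbb EX_m$ and $W=\mathbb E\|f(h)\|_2^2$. The left side of (1) is at most $W$. Writing $\nu f$ for $\int f\,d\nu$, the Cauchy–Schwarz inequality gives
$$
\|\nu_xf-\nu_{x'}f\|_2\leq\mathsf H(x,x')\big(2\nu_x\|f\|_2^2+2\nu_{x'}\|f\|_2^2\big)^{1/2}.
$$
Since $X'$ is independent of $X$, a second application gives
$$
W=\mathbb E\langle X_m-\mathbb EX_m,\ \nu_Xf-\nu_{X'}f\rangle
\leq\Big(\mathbb E\big[\|X_m-\mathbb EX_m\|_2^2\,\mathsf H(X,X')^2\big]\Big)^{1/2}(4W)^{1/2}.
$$
Rearranging proves (1). The second statement follows from $\|X-X'\|_\infty\leq R$. $\square$

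### C.7 Proof of Theorem 3

The eigenvalues of $\mathcal L$ are $\mu_j=4\sin^2(\pi j_1/s)+4\sin^2(\pi j_2/s)$, for integers $j_1,j_2\in(-s/2,s/2]$. They satisfy $16\|j\|_2^2/M\leq\mu_j\leq4\pi^2\|j\|_2^2/M$. Put $G(u)=M^{-1}\sum_j(u+\mu_j)^{-1}$ and $\gamma=\sigma^{-2}\in[q,1]$. The prior variance of a patch is $G(q)$, and its Bayes risk is $G(q+\gamma)$.

*Lower bound.* Let $w=\sqrt{M\gamma/(8\pi^2)}<s/2$. At least $w^2$ modes have $|j_1|,|j_2|\leq w$, and each of them has $\mu_j\leq\gamma$. Hence
$$
G(q)-G(q+\gamma)=\frac1M\sum_j\frac{\gamma}{(q+\mu_j)(q+\gamma+\mu_j)}\geq\frac{w^2}{M}\cdot\frac1{6\gamma}=\frac1{48\pi^2}>2\cdot10^{-3}.
$$
For a stack within $10^{-3}$ of the Bayes risk, the left side of (1) is therefore at least $10^{-3}$.

Since $Mq\geq1$, we also have $G(q)\leq1+\sum_{j\neq0}(16\|j\|_2^2)^{-1}\leq C\log M$. The Cauchy–Schwarz inequality and the Gaussian maximal inequality give
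$$
\mathbb E\big[X_m^2\|X-X'\|_\infty^2\big]\leq C\,G(q)^2\log M\leq C\log^3M .
$$
Thus (1) implies $k^L\geq\sigma^2/(CL\log M)^{6L+6}$. Take $L$th roots and use $6+6/L\leq12$.

*Upper bound.* We use Theorem 1 of Kang et al. (2026). For a scalar GMRF whose precision has extreme eigenvalues $q_-<q_+$, it bounds the excess risk of the conditional mean given the graph ball of radius $r$ by
$$
\frac1{q_-}\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^{2r},\qquad\chi=\frac{1+\sigma^2q_+}{1+\sigma^2q_-}.
$$
Here $q_-=q$ and $q_+\leq q+8$, so $\chi\leq9\sigma^2$ and the bound is at most $Me^{-4r/(3\sigma)}$. The radius $r=\lceil\sigma\log(1000M)\rceil$ therefore suffices.

Let $b$ be the least odd integer with $b^L\geq2r+1$. In layer $\ell$, each token concatenates the tokens at the offsets $b^{\ell-1}(i_1,i_2)$ with $|i_1|,|i_2|\leq(b-1)/2$. After $L$ layers, it holds every patch in the square of radius $(b^L-1)/2\geq r$, and its predictor can return the local conditional mean. The budget is at most $b^2\leq9(2r+1)^{2/L}\leq C(\sigma\log M)^{2/L}$. $\square$

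### C.8 Proof of Corollary 4

Replace each softmax head by an approximation that uses total budget $k$. The result is a stack as in Def. 1 with budgets $\tilde Hk$. Let $p$ be the probability that, during its run, some approximation is more than $\delta$ from the softmax average of the current tokens.

Now perturb the dense stack by using the approximation whenever it is within $\delta$, and the exact average otherwise. This perturbation is admissible, and the two runs coincide outside an event of probability $p$. Project the sparse stack's output onto the closed convex hull of the support of $X_m$. This does not increase the squared error, and it bounds that error by $R^2$. Corollary 2 and robustness give
$$
(1-\theta/2)\operatorname{Var}(X_m)\leq(1-\theta)\operatorname{Var}(X_m)+pR^2 .
$$
Hence $p\geq p_0$.

For (i), use the masked and renormalized row. As in the masking bound of Kang et al. (2026), its error is the discarded mass times the difference of two averages of value vectors. The error is thus at most twice the discarded mass.

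For (ii), use the mean value over $k$ independent draws from the softmax row. Each draw is a head with budget one, obtained by adding independent Gumbel variables to the scores. Given the previous layer, the expected error is at most $k^{-1/2}$. By the bounded differences inequality, the error exceeds $k^{-1/2}+u$ with probability at most $e^{-ku^2/2}$. If $\delta>k^{-1/2}$, a union bound gives
$$
p_0\leq N\tilde HL\exp\big(-k(\delta-k^{-1/2})^2/2\big),
$$
which rearranges to (ii). If $\delta\leq k^{-1/2}$, then (ii) is immediate. $\square$

### C.9 Proof of Corollary 5

Assign one token to each input and each gate. Suppose that a gate is constant on inputs with at least $k$ ones. Give score $1$ to the tokens that feed a one into it, and score $0$ to all others. A head with budget $k$ then finds either $k$ such tokens or all of them, which determines the gate. The case of zeros is symmetric. The circuit is therefore a stack of depth $L$ with budgets $k$.

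Apply Thm. 10 with $a_j$ equal to the sign of $\mathbb E[f\omega_j]$. The claimed bound follows from
$$
\sum_j|\mathbb E[f\omega_j]|=\mathbb E[f\langle a,\omega\rangle]\leq\big\|\mathbb E[\langle a,\omega\rangle\mid f]\big\|_{L^2(\Omega)}.
$$

Khintchine's inequality gives $\mathbb E|\omega_1+\dots+\omega_k|\geq\sqrt{k/2}$. Level-one weights multiply under composition of balanced functions on disjoint inputs. Recursive majority of odd fan-in $k$ and depth $L$ therefore has level-one weight at least $(k/2)^{L/2}$, which proves optimality.

Finally, if $f$ agrees with majority on $99\%$ of inputs, then the Cauchy–Schwarz inequality gives
$$
\mathbb E\Big[f\sum_j\omega_j\Big]\geq\sqrt{n/2}-2\sqrt{0.01\,n}\geq\sqrt n/2 .
$$
Comparing this with the upper bound and using $6+2/L\leq8$ proves the last statement. $\square$
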